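# Score Geometry at Singular Points: Sharp Dimension Bounds for Finite-Order Jacobian Limits and Non-Integer Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a zero of the data density, the Jacobian of a Gaussian denoiser can converge to a matrix that is not a projector. We determine how large a set can carry a given limit, for an arbitrary probability measure on $\mathbb R^d$. Say that a point has finite order if its posterior stays within $O(\sigma)$ of it in mean square as the noise $\sigma$ vanishes. The finite-order points at which the Jacobian converges, with at most $j$ limiting eigenvalues equal to one, form a set of packing dimension at most $j$. This bound is attained for every positive semidefinite limit, has a finite-noise form, and fails without finite order. The same method sharpens Marstrand's density theorem. For any Radon measure and any $s\ne d$, the points with a positive finite $s$-density form a set of packing dimension at most $\min\{\lfloor s\rfloor,d-1\}$, which is best possible. If the FLIPD dimension statistic approaches $s\neq d$ only to within $\varepsilon$, the dimension is at most $d-1+O(1/\log(1/\varepsilon))$, and this rate is sharp for $s=d+2$. For subanalytic laws, such as the output of a ReLU network with a uniform latent variable on a box, the Jacobian converges at every point of the support. The support then splits into finitely many manifolds whose tangent spaces lie in the unit eigenspace.

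## 1 Introduction

The small-noise Jacobian of a Gaussian denoiser is widely used as a substitute for the tangent projector of a data manifold [11, 18]. Herter [9] showed that this reading fails at density zeros. At a zero of order $m$ on a $k$-manifold, the limit still has the tangent space as its range, but its trace is $k+m$. That work discards the distorted eigenvalues by spectral calibration, and it leaves aside boundaries, singular supports and non-polynomial zeros.

A user of a denoiser does not know in advance that the data lie on a manifold or that the density has a Taylor expansion. The natural question therefore runs in the opposite direction: what does an observed limiting spectrum say about an unknown distribution? In particular, could a distorted spectrum persist along a curve or a fractal? Almost-everywhere theorems cannot settle this, because zeros, edges and crossings typically carry no mass.

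We answer the question for every probability measure, at all points of finite order where the Jacobian converges. The relevant invariant is the multiplicity of the eigenvalue one. It bounds the dimension of the set on which the limit occurs, and the bound is attained for every possible limit (Theorem 4.2 and Section 4.1). On a $k$-manifold, a finite-order limit that differs from the tangent projector by a matrix of rank $\ell$ is thus confined to dimension $k-\ell$. A version of the bound holds over a finite range of noise levels, with constants independent of the distribution (Theorem 4.1).

The scalar analogue concerns a classical theorem. Marstrand [14] proved that, for non-integer $s$, the set where $\mu(B(x,r))/r^s$ has a positive finite limit is $\mu$-null. We show that its packing dimension is at most $\lfloor s\rfloor$ (Corollary 5.2). In codimension one we also bound the effect of an error $\varepsilon$ in the limit, at a rate that is sharp for quadratic zeros (Theorem 5.3). Finally, for subanalytic laws the hypotheses of finite order and convergence hold at every point of the support (Theorem 6.1).

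> **What the eigenvalues record.** Among finite-order points, a limiting Jacobian can persist only along directions that it fixes. Every eigenvalue different from one removes a dimension from the set on which that limit can occur.

## 2 Related work

**Small-noise limits of the denoiser.** Projector and dimension limits for positive densities on manifolds appear in [10, 11, 13, 18]. Herter [9] treats zeros with a polynomial leading jet. Brosse and Dalalyan [2] obtain expansions near boundaries and corners. Zhao and Ni [24] recover weighted tangent geometry from a score field at one scale, and Martinez, Tang and Lin [15] estimate dimension on stratified spaces. These works start from a structured model. Our dimension bounds assume no model and deduce structure from the limit.

**Densities of measures.** The theorems of Marstrand [14] and Preiss [17], and square-function criteria such as [19, 20], describe a measure at almost all of its points. We know of no earlier bound better than the elementary one, $s$, for the dimension of the set where a non-integer $s$-density exists. Our use of analyticity comes from Kirchheim and Preiss [12], who used Gaussian convolution to show that the support of a uniformly distributed measure is an analytic variety. We apply their idea to sets that carry no mass. For the Jacobian we add a further step, which is to integrate it along the strata of the variety.

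**Stratification.** Passing from blow-up limits to coverings follows the dimension-reduction method of Federer [8], in the spirit of [4, 22]. The Lipschitz-graph argument resembles the treatment of singular points in the obstacle problem [3]. Dimension reduction usually relies on the fact that a blow-up which is homogeneous about two points is translation invariant. Our hypotheses prescribe only a few Gaussian moments, and Section 5.1 shows that for the scalar statistic the corresponding principle is false. Analytic stratification takes its place.

## 3 Setup and posterior identities

Call a nonzero Borel measure $\nu$ on $\mathbb R^d$ *admissible* if $\int e^{-\|x\|^2/(2\sigma^2)}\nu(dx)<\infty$ for all $\sigma>0$. The data law $\mu$ is a probability measure. Infinite admissible measures will arise as limits. Put

$$Z_\sigma(y)=\int e^{-\|x-y\|^2/(2\sigma^2)}\,\nu(dx).$$

Let $X$ be distributed according to the normalized integrand, which is the posterior at the query $y$. Define the denoiser, its normalized bias, the normalized covariance and the local exponent by

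$$D_\sigma(y)=\mathbb EX,\qquad b_\sigma(y)=\frac{D_\sigma(y)-y}{\sigma},\qquad H_\sigma(y)=\frac{\operatorname{Cov}X}{\sigma^2},\qquad N_\sigma(y)=\frac{\mathbb E\|X-y\|^2}{\sigma^2}.$$

The quantity $N_\sigma$ is the FLIPD statistic of [10].

**Proposition 3.1 (Basic identities).** *These functions are real-analytic in $(y,\sigma)\in\mathbb R^d\times(0,\infty)$, and*

$$\nabla D_\sigma=H_\sigma,\qquad N_\sigma=\sigma\,\partial_\sigma\log Z_\sigma=\operatorname{tr}H_\sigma+\|b_\sigma\|^2. \tag{1}$$

Both identities follow by differentiating under the integral. Analyticity holds because $Z_\sigma(y)$ is holomorphic for $y\in\mathbb C^d$ and $\operatorname{Re}\sigma^{-2}>0$, and is positive for real arguments.

If $N_\sigma(y)\le M$ for $\sigma\in[\sigma_1,\sigma_2]$, then (1) gives, for such $\sigma$,

$$\|b_\sigma(y)\|\le\sqrt M,\qquad Z_{\sigma_1}(y)\le Z_{\sigma_2}(y)\le(\sigma_2/\sigma_1)^MZ_{\sigma_1}(y). \tag{2}$$

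A *rescaling* of $\nu$ is a positive multiple of its image under $x\mapsto(x-x_0)/t$. The values of $b,H,N$ for the rescaling at $(y,\sigma)$ equal those for $\nu$ at $(x_0+ty,t\sigma)$.

**Definition 3.2 (Finite order).** A point $x$ has *finite order* if $\limsup_{\sigma\downarrow0}N_\sigma(x)<\infty$.

Such a point belongs to the support. The finite-type points of [9] have finite order, with $b_\sigma\to0$ and $N_\sigma\to k+m$.

For a symmetric matrix $A$, write $j(A)=\dim\ker(A-I)$, and list its eigenvalues as $\lambda_1\ge\dots\ge\lambda_d$, with $\lambda_{d+1}:=0$. The packing dimension $\dim_P E$ is the infimum of those $\alpha$ for which $E$ is a countable union of bounded sets of upper box dimension at most $\alpha$. It is at least the Hausdorff dimension. We write $\mathcal H^\alpha$ for Hausdorff measure.

## 4 Unit eigenvalues bound the dimension

**Theorem 4.1 (Finite-noise covering bound).** *Fix a matrix $A\succeq0$ and numbers $M,\delta>0$. There are $\varepsilon,C>0$, depending only on $A,M,\delta$, with the following property. For every probability measure $\mu$, every ball $B$ of radius $R$ and every $0<r\le R$, the set*

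$$\{x\in B:\ N_\sigma(x)\le M\ \text{ and }\ \|H_\sigma(x)-A\|_{\rm op}\le\varepsilon\ \text{ for all }\sigma\in[r,R]\}$$

*can be covered by $C(R/r)^{j(A)+\delta}$ balls of radius $r$.*

The hypotheses are inequalities at the query points only. They can therefore be checked with a learned denoiser whose errors in $H_\sigma$ and $N_\sigma$ at those points are known to be small.

**Theorem 4.2 (Stratification by the limiting Jacobian).** *Let $\mu$ be any probability measure on $\mathbb R^d$. Let $\mathcal R$ be the set of finite-order points at which $A(x)=\lim_{\sigma\downarrow0}H_\sigma(x)$ exists, and let $\mathcal R_j=\{x\in\mathcal R:j(A(x))\le j\}$.*

*(a) $\dim_P\mathcal R_j\le j$.*

*(b) If $S$ is an $i$-dimensional $C^1$ submanifold, then $T_xS\subset\ker(A(x)-I)$ for $\mathcal H^i$-almost every $x\in S\cap\mathcal R$.*

*(c) The points of $\mathcal R_j$ at which $b_\sigma(x)$ also converges lie on countably many $j$-dimensional Lipschitz graphs. For $j=0$ they form a countable set.*

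Appendices A–C contain the proofs. After rescaling, $H_\sigma=A$ holds exactly, at all noise levels, on an analytic variety. Along each connected stratum of the variety the denoiser is then affine with slope $A$. At finite-order points it tends to the identity as $\sigma\downarrow0$. Two such points on one stratum must therefore differ by a vector fixed by $A$.

**Corollary 4.3 (Rank of the distortion).** *Suppose that $\operatorname{supp}\mu$ lies in an embedded $k$-dimensional $C^1$ manifold with tangent projectors $P_x$. Then, for $1\le\ell\le k$,*

$$\dim_P\{x\in\mathcal R:\operatorname{rank}(A(x)-P_x)\ge\ell\}\le k-\ell.$$

For example, the quartic zero of [9] has tangent eigenvalues approximately $4.636$ and $1.364$. Under any distribution, the finite-order points with this limiting spectrum form a set of dimension zero.

### 4.1 Every matrix attains the bound

Let $A=\operatorname{diag}(a_1,\dots,a_d)\succeq0$. Let $\nu_A$ be the product of the measures $|t|^{a_i-1}dt$, with a unit mass at $0$ used when $a_i=0$. The law proportional to $|t|^{a-1}e^{-t^2/2}dt$ has mean zero and variance $a$. Hence, at every $y\in\ker(A-I)$ and for all $\sigma$,

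$$H_\sigma(y)=A,\qquad b_\sigma(y)=0,\qquad N_\sigma(y)=\operatorname{tr}A. \tag{3}$$

Restrict $\nu_A$ to $[-1,1]^d$ and normalize it. At interior points this changes (3) by exponentially small terms. Rotations give all other positive semidefinite matrices. Thus the largest possible dimension of $\{x\in\mathcal R:A(x)=A\}$ is exactly $j(A)$.

### 4.2 Finite order is needed

**Proposition 4.4 (Failure at infinite order).** *There is a probability measure on $\mathbb R^2$ whose support contains a Cantor set of dimension $1/2$ at every point of which $H_\sigma\to0$.*

Here $j(0)=0$, so Theorem 4.2(a) would give dimension zero. The measure lives on a tree whose mass decays very rapidly towards its leaves. Appendix F.1 gives the construction.

## 5 The trace law and Marstrand's theorem

Write $s(x)=\lim_{\sigma\downarrow0}N_\sigma(x)$ when this limit exists and is finite. Finite order is then automatic. By (1), the trace law of [9] is the case $s(x)=k+m$ with vanishing bias.

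**Theorem 5.1 (Level sets of the local exponent).** *Let $1\le k\le d$, let $s\ge0$ with $s\ne k$, and let $\delta>0$. There are $\varepsilon,C>0$, depending only on $d,k,s,\delta$, such that for all $\mu,B,r,R$ as in Theorem 4.1 the set*

$$\{x\in B:\ |N_\sigma(x)-s|+\lambda_{k+1}(H_\sigma(x))\le\varepsilon\ \text{ for all }\sigma\in[r,R]\}$$

*can be covered by $C(R/r)^{\min\{\lfloor s\rfloor,k-1\}+\delta}$ balls of radius $r$. Consequently, for every probability measure and every integer $0\le j<d$,*

$$\dim_P\{x:s(x)<j+1\}\le j,\qquad \dim_P\{x:s(x)\ne d\}\le d-1.$$

*If $\operatorname{supp}\mu$ lies in an embedded $k$-dimensional $C^1$ manifold, then $\dim_P\{x:s(x)\ne k\}\le k-1$.*

**Corollary 5.2 (Sharp form of Marstrand's theorem).** *Let $\mu$ be a Radon measure on $\mathbb R^d$, and let $s\ge0$ with $s\ne d$. The set*

$$E_s=\Big\{x:\ \lim_{r\downarrow0}\mu(B(x,r))/r^s\ \text{ exists in }(0,\infty)\Big\}$$

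*has packing dimension at most $\min\{\lfloor s\rfloor,d-1\}$. The same bound holds for the larger set of support points at which $\mu(B(x,tr))/\mu(B(x,r))\to t^s$ for every $t>0$. The bound is attained for each $s$.*

Marstrand's theorem follows. Indeed, $\mu(E_s)>0$ implies $\mathcal H^s(E_s)>0$ [16, Theorem 6.9], which forces $s$ to be an integer.

For sharpness, put $j=\min\{\lfloor s\rfloor,k-1\}$ and take $\nu_A$ with $A=\operatorname{diag}(1,\dots,1,s-j,0,\dots,0)$, where there are $j$ leading ones. This measure is carried by a $k$-plane and is homogeneous of degree $s$ about every point of $\mathbb R^j$. The case $k=d$ covers Corollary 5.2.

### 5.1 Approximate limits

The set $E_s$ need not be as regular as in these examples. Consider the density

$$\rho_*(y)=y^2+1-2\operatorname{dist}(y,4\mathbb Z),\qquad y\in\mathbb R. \tag{4}$$

It equals $(|y|-1)^2$ on $[-2,2]$ and satisfies $|\rho_*(y)-y^2|\le3$, so it is nonnegative. Moreover $\rho_*(\pm1+t)+\rho_*(\pm1-t)=2t^2$ for all $t$. Every interval of radius $r$ centered at $1$ or $-1$ therefore has mass exactly $2r^3/3$, although $\rho_*$ has no translation symmetry.

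Nesting copies of $\rho_*$ gives a measure on the line for which $E_3$ is uncountable (Appendix F.2). So the dimension bound in Corollary 5.2 cannot be upgraded to $\sigma$-finite measure. The same construction shows that the next rate is sharp.

**Theorem 5.3 (Rate in codimension one).** *Let $s\ge0$ with $s\ne d$. There are $C,\varepsilon_0>0$, depending only on $s$ and $d$, such that for every probability measure and every $0<\varepsilon\le\varepsilon_0$,*

$$\dim_P\Big\{x:\limsup_{\sigma\downarrow0}|N_\sigma(x)-s|\le\varepsilon\Big\}\le d-1+\frac{C}{\log(1/\varepsilon)}.$$

*For $s=d+2$ and each small $\varepsilon$, there is a probability measure for which this set has Hausdorff dimension at least $d-1+c/\log(1/\varepsilon)$, where $c>0$ is absolute.*

> **Non-integer dimension estimates.** A local exponent that converges to a value in $(j,j+1)$ does not describe a fractal of that dimension. It can occur only on a set of dimension at most $j$.

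## 6 Subanalytic laws

Call $\mu$ *subanalytic* if it is the law of $G(W)$, where $W$ has a Lebesgue density $w$ on a bounded set $K\subset\mathbb R^n$, and $K,w,G$ are globally subanalytic [7]. Examples include networks with ReLU, tanh or softplus activations whose latent variable is uniform or truncated Gaussian on a box. The support may have boundaries, crossings, cusps and parts of different dimensions. The density may vanish or be unbounded.

**Theorem 6.1 (Limits at every point).** *Let $\mu$ be subanalytic. At every $x\in\operatorname{supp}\mu$, the limits $A(x)$, $b(x)$, $s(x)$ of $H_\sigma(x)$, $b_\sigma(x)$, $N_\sigma(x)$ exist and are finite, and*

$$\operatorname{tr}A(x)+\|b(x)\|^2=s(x).$$

*The function $s$ takes finitely many values, all rational. The support is a finite disjoint union of $C^1$ manifolds $S$ such that $A$ is continuous on each $S$ and $T_xS\subset\ker(A(x)-I)$ at every $x\in S$.*

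The existence of the limits rests on known asymptotics for subanalytic integrals [5, 6]. For analytic $G$ and $w$, the number $s(x)/2$ is the learning coefficient of $\|G-x\|^2$ in the sense of Watanabe [21]. The geometric conclusion comes from Theorem 4.2(b). Appendix E gives the proof.

## 7 Limitations and scope

**Limits of the assumptions.** For a general measure, Theorem 4.2 concerns only points where the Jacobian converges, and Proposition 4.4 shows that finite order must be assumed. We do not know whether part (c) needs convergence of the bias. The tolerances in Theorems 4.1 and 5.1 come from compactness and are not explicit. Only Theorem 5.3 gives a rate.

**What the spectrum does not determine.** The unit eigenspace can be larger than the tangent space of the stratum. For a planar density equal to a multiple of $u_1^2(u_1^2-u_2^2)^2$ near the origin, Gaussian moments give $A(0)=\operatorname{diag}(7,1)$. No nearby point has this limit, because the other nearby zeros are quadratic.

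**Practical scope.** The results concern the population denoiser. We report no experiments and give no guarantee that training produces accurate Jacobians at low-density points.

## 8 Conclusion

The eigenvalues that spectral calibration discards carry geometric information. Among finite-order points of an arbitrary distribution, the largest set that can share a limiting Jacobian has dimension equal to the multiplicity of its eigenvalue one. For the local exponent, the same argument gives the exact maximal dimension of the set on which a non-integer density exists.

## A Compactness and covering

**Lemma A.1 (Compactness).** *Let $\nu_n$ be admissible measures with $Z_1(0)=1$ and $N_\sigma(0)\le M$ for $1\le\sigma\le n$. A subsequence converges vaguely to an admissible measure $\nu$ with $Z_1(0)=1$ and $Z_t(0)\le t^M$ for $t\ge1$. For each $\sigma>0$, the functions $Z_\sigma,D_\sigma,H_\sigma,N_\sigma$ converge locally uniformly along this subsequence.*

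*Proof.* By (2), the measure $e^{-\|x\|^2/(2t^2)}\nu_n$ has mass at most $t^M$ for $1\le t\le n$. Hence a subsequence converges vaguely, and the limit satisfies the same bounds.

Fix $\sigma$ and a polynomial $P$, and put $t=2\max\{\sigma,1\}$. Then

$$P(x)e^{-\|x-y\|^2/(2\sigma^2)}=\phi_y(x)\,e^{-\|x\|^2/(2t^2)},$$

where $y\mapsto\phi_y$ is continuous into the space of continuous functions vanishing at infinity. The integral of the left side against $\nu_n$ therefore converges locally uniformly in $y$. In particular $Z_1(0)=1$ in the limit. The limiting denominators $Z_\sigma(y)$ are thus positive, and the posterior moments converge. ∎

Let $\Phi(H,N)\ge0$ be continuous, and fix $M$. For an admissible measure $\nu$, define

$$G^\nu_\sigma(\varepsilon)=\{y:N_\sigma(y)\le M,\ \Phi(H_\sigma(y),N_\sigma(y))\le\varepsilon\},\qquad F^\nu=\bigcap_{\sigma>0}G^\nu_\sigma(0).$$

**Lemma A.2 (From exact limits to coverings).** *Let $\alpha>0$, and suppose that $\mathcal H^\alpha(F^\nu)=0$ for every admissible $\nu$. Then there are $\varepsilon\in(0,1]$ and $C$ such that, for every $\mu$, every ball $B$ of radius $R$ and every $0<r\le R$, the set $B\cap\bigcap_{\sigma\in[r,R]}G_\sigma^\mu(\varepsilon)$ can be covered by $C(R/r)^\alpha$ balls of radius $r$.*

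*Proof.* We first claim that some integer $n\ge2$ has the following property. Whenever $0\in E\subset\bar B(0,1)$ and $E\subset G_\sigma^\nu(1/n)$ for all $\sigma\in[1/n,n]$, the set $E$ is covered by balls centered in $E$ with radii

$$r_i\in[1/n,1/2],\qquad \sum_ir_i^\alpha\le1. \tag{5}$$

Otherwise there are counterexamples $(\nu_n,E_n)$ for all $n$. Normalize them by $Z_1(0)=1$ and pass to a limit $\nu$ by Lemma A.1. Every accumulation point of a sequence $y_n\in E_n$ lies in the compact set $F=F^\nu\cap\bar B(0,1)$.

Since $\mathcal H^\alpha(F)=0$, we can cover $F$ by finitely many open balls of radii $t_i\le1/4$ with $\sum(2t_i)^\alpha\le1$. For large $n$ these balls cover $E_n$, and $2t_i\ge1/n$ for all $i$. Replace each ball that meets $E_n$ by a ball of twice the radius centered in $E_n$. This gives (5), a contradiction.

Now take $\varepsilon=1/n$, and let $E$ be the set in the statement. We may assume $R/r\ge n^2$. Cover $E$ by $O(n^d)$ balls of radius $R/n$ centered in $E$.

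Consider a ball centered in $E$ with radius $t\in[nr,R/n]$. Since $[t/n,nt]\subset[r,R]$, the rescaled claim covers its intersection with $E$ by balls of radii in $[t/n,t/2]$, without increasing the sum of the $\alpha$th powers of the radii. Repeat this until every radius is below $nr$. All radii are then at least $r$, so there are $O(n^d(R/r)^\alpha)$ balls. Each is covered by $O(n^d)$ balls of radius $r$. ∎

## B The structure of exact limits

We use Łojasiewicz's stratification theorem [1, §2]: *the zero set of a real-analytic function on $\mathbb R^d$ is a locally finite disjoint union of connected analytic submanifolds.* We call these submanifolds its strata.

**Lemma B.1 (Constant Jacobian).** *Let $\nu$ be admissible. The set*

$$F=\{y:H_\sigma(y)=A\text{ and }N_\sigma(y)\le M\text{ for all }\sigma>0\}$$

*lies in countably many translates of $\ker(A-I)$.*

*Proof.* The function $y\mapsto\int_1^2\operatorname{tr}[(H_\sigma(y)-A)^2]\,d\sigma$ is real-analytic, and its zero set $V$ contains $F$. By analyticity in $\sigma$, we have $H_\sigma=A$ on $V$ for every $\sigma>0$.

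Let $S$ be a stratum of $V$. It does not depend on $\sigma$. The map $y\mapsto D_\sigma(y)-Ay$ has zero derivative along the connected manifold $S$, so it is constant there. For $y,y'\in S\cap F$, this gives

$$(I-A)(y-y')=\sigma\,\big(b_\sigma(y')-b_\sigma(y)\big).$$

By (2), the right side has norm at most $2\sqrt M\sigma$. Letting $\sigma\downarrow0$ gives $y-y'\in\ker(A-I)$. There are only countably many strata. ∎

**Lemma B.2 (Constant exponent).** *Let $\nu$ be admissible and let $s\ne k$. The set*

$$F=\{y:N_\sigma(y)=s\text{ and }\lambda_{k+1}(H_\sigma(y))=0\text{ for all }\sigma>0\}$$

*has Hausdorff dimension at most $\min\{\lfloor s\rfloor,k-1\}$.*

*Proof.* Assume that $F$ is nonempty. Some posterior then has covariance of rank at most $k$. Posteriors have the same null sets as $\nu$, so $\nu$ is carried by an affine $k$-plane $L$.

Let $V\supset F$ be the zero set of $y\mapsto\int_1^2(N_\sigma(y)-s)^2d\sigma$. On $V$ we have $N_\sigma=s$ for all $\sigma$, and hence

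$$Z_\sigma(y)=\sigma^sZ_1(y). \tag{6}$$

Also $V\subset L$, because $D_\sigma(y)\in L$ and $\|D_\sigma(y)-y\|\le\sqrt s\,\sigma$.

Let $S$ be a stratum of $V$ of dimension $i$, and let $S_0\subset S$ be a closed coordinate ball. For $\sigma\le1$ and every $x$,

$$\int_{S_0}e^{-\|x-y\|^2/(2\sigma^2)}\,d\mathcal H^i(y)\le C\sigma^ie^{-\operatorname{dist}(x,S_0)^2/4}.$$

Integrating against $\nu$ and using (6) gives $\sigma^s\le C'\sigma^i$ for all $\sigma\le1$. Thus $i\le\lfloor s\rfloor$.

Suppose that $i=k$. Then $s>k$ and $S$ is open in $L$. By analyticity, (6) holds on all of $L$. For any nonnegative $\phi\in C_c(L)$, Fatou's lemma gives

$$\int\phi\,d\nu\le\liminf_{\sigma\downarrow0}\,(2\pi\sigma^2)^{-k/2}\int_L\phi\,Z_\sigma\,d\mathcal H^k=0.$$

This contradicts $\nu\ne0$. Hence $i\le k-1$. ∎

## C Proofs of the dimension bounds

### C.1 Finite noise

For Theorem 4.1, apply Lemmas A.2 and B.1 with $\Phi=\|H-A\|_{\rm op}$ and $\alpha=j(A)+\delta$.

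For the covering statement of Theorem 5.1, apply Lemmas A.2 and B.2 with $\Phi=|N-s|+\lambda_{k+1}(H)$ on positive semidefinite $H$, with $M=s+1$, and with $\alpha=\min\{\lfloor s\rfloor,k-1\}+\delta$.

### C.2 Proof of Theorem 4.2

*(a)* Fix $\delta>0$ and an integer $M$. Around each $A\succeq0$ with $j(A)\le j$, take the open ball whose radius $\varepsilon(A)$ is given by Theorem 4.1. Countably many of these balls, with centers $A_l$, cover all such matrices.

Every point of $\mathcal R_j$ with $\limsup N_\sigma<M$ lies in one of the countably many sets

$$\{x:N_\sigma(x)\le M,\ \|H_\sigma(x)-A_l\|_{\rm op}\le\varepsilon(A_l)\text{ for all }\sigma\le1/n\}.$$

By Theorem 4.1, bounded parts of these sets have upper box dimension at most $j+\delta$. Take the union over $M$, and then let $\delta\downarrow0$.

*(b)* By the theorems of Egorov and Lusin, $\mathcal H^i$-almost all of $S\cap\mathcal R$ is covered by countably many compact sets $E$ with the following properties: $A$ is continuous on $E$, $H_\sigma\to A$ uniformly on $E$, and $N_\sigma\le M$ on $E$ for $\sigma\le\sigma_0$. Here $M$ and $\sigma_0$ depend on $E$.

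Let $x$ be a density point of $E$ in $S$. Rescale $\mu$ at $x$ with radii $t_n=\sigma_0/n$, and take a limit $\nu$ by Lemma A.1. Every $v\in T_xS$ is a limit of $(x_n-x)/t_n$ with $x_n\in E$. Hence $\nu$ satisfies $H_\sigma=A(x)$ and $N_\sigma\le M$ on $T_xS$, for all $\sigma$. By Lemma B.1, the subspace $T_xS$ lies in countably many translates of $\ker(A(x)-I)$, and so lies in that kernel.

*(c)* Suppose that $N_t(x)\le M$ for $t\in[\sigma,2\sigma]$. We claim that

$$\|H_\sigma(y)-H_\sigma(x)\|_{\rm op}\le C_M\|y-x\|/\sigma\qquad\text{for }\|y-x\|\le\sigma, \tag{7}$$

where $C_M$ depends only on $M$ and $d$. Rescale to $x=0$ and $\sigma=1$. By (2), the posterior at $0$ satisfies $\mathbb Ee^{3\|X\|^2/8}\le2^M$. The posterior at $y$ is its tilt by $e^{\langle y,X\rangle}$, and the normalizing constant is at least $e^{-\sqrt M}$ by Jensen's inequality. The third moments are therefore bounded uniformly for $\|y\|\le1$. Since $\nabla H_1$ is the third central moment, (7) follows.

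We may assume $j<d$. Fix $A$ with $j(A)\le j$, a vector $b$, and $\varepsilon\le1$. Let $E$ be the set on which

$$N_\sigma\le M,\qquad\|H_\sigma-A\|_{\rm op}\le\varepsilon,\qquad\|b_\sigma-b\|\le\varepsilon\qquad\text{for all }\sigma\le1/n.$$

Take $x,x+v\in E$ with $0<\|v\|\le\sqrt\varepsilon/(2n)$, and put $\sigma=\|v\|/\sqrt\varepsilon$. By (1),

$$\sigma\big(b_\sigma(x+v)-b_\sigma(x)\big)=\int_0^1\big(H_\sigma(x+tv)-I\big)v\,dt.$$

Together with (7), this gives $\|(A-I)v\|\le(3+C_M)\sqrt\varepsilon\,\|v\|$.

If $\varepsilon$ is small in terms of $A$ and $M$, the component of $v$ orthogonal to $\ker(A-I)$ has norm at most $\|v\|/2$. Each subset of $E$ of small diameter then lies on a Lipschitz graph over $\ker(A-I)$. A countable cover of the pairs $(A,b)$, as in (a), finishes the proof. ∎

### C.3 Measures on a manifold, and limits of the exponent

Let $x$ be a finite-order point of a measure supported in an embedded $k$-dimensional $C^1$ manifold. Every limit of rescalings at $x$ given by Lemma A.1 is carried by the tangent space. Therefore

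$$H_\sigma(x)(I-P_x)\to0,\qquad\lambda_{k+1}(H_\sigma(x))\to0. \tag{8}$$

For $x\in\mathcal R$, it follows that $j(A(x))=k-\operatorname{rank}(A(x)-P_x)$. Corollary 4.3 now follows from Theorem 4.2(a).

The limiting statements of Theorem 5.1 follow from its covering statement by the argument of C.2(a), applied to the values $s$ in place of the matrices $A$. Use $k=d$ for the first two statements, and use (8) for the last.

### C.4 From ball masses to the local exponent

Write $m(r)=\mu(\bar B(x,r))$ for a probability measure $\mu$ and $x\in\operatorname{supp}\mu$.

**Lemma C.1.** *If $m(tr)/m(r)\to t^s$ for all $t>0$, then $N_\sigma(x)\to s$. If the upper and lower limits of $m(r)/r^s$ are positive, finite and within a factor $1+\varepsilon$ of each other, then $\limsup|N_\sigma(x)-s|\le(s+2)\varepsilon$.*

*Proof.* Fubini's theorem gives $Z_\sigma(x)=\int_0^\infty m(r)\,r\sigma^{-2}e^{-r^2/(2\sigma^2)}dr$. Differentiating in $\sigma$ yields

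$$N_\sigma(x)+2=\frac{\int_0^\infty m(\sigma u)\,u^3e^{-u^2/2}\,du}{\int_0^\infty m(\sigma u)\,u\,e^{-u^2/2}\,du}.$$

For $m(r)=r^s$ the ratio equals $s+2$. Under either hypothesis, $m(2r)/m(r)$ is bounded on $(0,\infty)$, so

$$m(\sigma u)/m(\sigma)\le C(1+u)^C. \tag{9}$$

Both claims follow by dominated convergence and Fatou's lemma. ∎

To obtain Corollary 5.2, restrict the Radon measure to large open balls, normalize it, and apply Lemma C.1 and Theorem 5.1.

## D The upper bound in Theorem 5.3

We need a sublevel estimate of Cartan–Remez type; compare [23]. We include a proof.

**Lemma D.1.** *Let $f$ be entire on $\mathbb C^d$ and real on $\mathbb R^d$. Suppose that $|f|\le\Lambda$ on the complex ball of radius $20$, and that $\max|f|\ge1/\Lambda$ on the closed real unit ball. There are $q,C,\rho_0$, depending only on $\Lambda$ and $d$, such that for $\rho\le\rho_0$ the real set $\{y\in\bar B(0,1):|f(y)|\le\rho^{q+1}\}$ can be covered by $C\rho^{1-d}$ balls of radius $\rho$.*

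*Proof.* By Cauchy's estimates, $|f|\ge1/(2\Lambda)$ on a closed real ball $B_0\subset B(0,2)$ of fixed radius. Take $z\in B_0$ and a real unit vector $e$.

By Jensen's formula, $t\mapsto f(z+te)$ has at most $q$ zeros $t_i$ in $|t|\le9$, for a fixed integer $q\ge2$. Divide them out, and apply the maximum principle on $|t|\le18$ and Harnack's inequality on $|t|<9$. This gives

$$f(z+te)=e^{u(t)}\prod_i(t-t_i),\qquad|\operatorname{Re}u|+|u'|\le C\quad\text{for }|t|\le5. \tag{10}$$

We draw two consequences. First, for $y\in\bar B(0,1)$, the line through $z$ and $y$ shows that

$$m_y:=\sup_{B(y,\rho)}|f|\ge c\rho^q. \tag{11}$$

Second, for small $\tau$, the inequality $|\partial_ef|\ge|f|/\tau$ forces $t$ to lie within $C\tau$ of some $t_i$. Integrate in polar coordinates about $z$, and let $z$ run over the vertices of a regular simplex inscribed in $B_0$. At every $y\in B(0,2)$, one of the corresponding radial derivatives has size at least $c\|\nabla f(y)\|$. Hence

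$$\operatorname{vol}\{y\in B(0,2):\|\nabla f\|\ge|f|/\tau\}\le C\tau. \tag{12}$$

Now suppose that $|f(y)|\le\rho^{q+1}$, and let $P$ be the Taylor polynomial of degree $q$ at $y$. By (11), on $B(y,\rho)$ we have $\rho^i\|\nabla^i(f-P)\|\le C\rho\,m_y$ for $i\le2$. Equivalence of norms on polynomials of degree at most $q$ then gives $\rho^2\|\nabla^2f\|\le Cm_y$ on this ball.

Since $|f(y)|\le m_y/2$, the mean value theorem gives a point of the closed ball at which $\|\nabla f\|\ge m_y/(2\rho)$. By the Hessian bound, $\|\nabla f\|\ge|f|/(4\rho)$ on a subset of $B(y,\rho)$ of volume at least $c\rho^d$. By (12), a $2\rho$-separated family of such points $y$ has at most $C\rho^{1-d}$ members. ∎

For an admissible measure with $Z_1(0)=1$, put

$$f=Z_1\,(N_1-s)=\Delta Z_1+(d-s)Z_1.$$

We claim that there are $n\ge2$ and $\Lambda$, depending only on $s$ and $d$, such that $f$ satisfies the hypotheses of Lemma D.1 whenever $N_\sigma(0)\le s+1$ on $[1,n]$. The upper bound on $|f|$ follows from $Z_2(0)\le2^{s+1}$, which also bounds $Z_1$ on the unit ball.

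If the lower bound failed for every $n$ and $\Lambda$, Lemma A.1 would give a limit with $f\equiv0$ and $1\le Z_t(0)\le t^{s+1}$ for $t\ge1$. The function $t^{-d}Z_t$ is the Gaussian convolution of $Z_1$ with variance $t^2-1$. The equation $\Delta Z_1=(s-d)Z_1$ and the heat equation therefore give

$$t^{-d}Z_t(0)=e^{(s-d)(t^2-1)/2}.$$

For $s\ne d$ this contradicts the polynomial bounds, and the claim is proved.

Let $E$ be the set on which $|N_\sigma-s|\le2\varepsilon\le1$ for all $\sigma\le\sigma_0$. Rescale about a point of $E$ with radius $t\le\sigma_0/n$. On the rescaled part of $E$ in the unit ball, $|f|\le C\varepsilon$.

Put $\rho=(C\varepsilon)^{1/(q+1)}$. Lemma D.1 covers the part of $E$ in the ball of radius $t$ by $C'\rho^{1-d}$ balls of radius $\rho t$. After enlarging $C'$, we may take their centers in $E$. Iteration bounds the upper box dimension of bounded parts of $E$ by

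$$d-1+\frac{\log C'}{\log(1/\rho)}\le d-1+\frac{C''}{\log(1/\varepsilon)}.$$

The set in Theorem 5.3 lies in a countable union of such sets $E$. ∎

## E Proof of Theorem 6.1

A function is *constructible* if it is a finite sum of finite products of globally subanalytic functions and logarithms of positive globally subanalytic functions. We use three published facts.

1. Parametric integrals of integrable constructible functions are constructible [5].
2. A globally subanalytic function of one variable has a convergent Puiseux expansion at $0^+$ [7]. Consequently, a constructible function of $r$ either vanishes near $0^+$ or is asymptotic to $cr^a|\log r|^l$, with $c\ne0$, $a\in\mathbb Q$ and an integer $l\geq0$.
3. Constructible functions are definable in the o-minimal structure $\mathbb R_{\rm an,exp}$. A definable set has a finite partition into $C^1$ manifolds on each of which a given definable map is continuous [7].

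For a monomial $P$ of degree $i\le2$, put $m_P(x,r)=\int_{\bar B(x,r)}P(x'-x)\,\mu(dx')$, and write $m$ for the case $P=1$. By fact 1, these functions are constructible in $(x,r)$.

Fix $x\in\operatorname{supp}\mu$. By fact 2, $m(x,r)\sim cr^a|\log r|^l$ with $c>0$. Lemma C.1 gives $s(x)=a\in\mathbb Q$. The ratio $m_P/(r^im)$ is bounded, so by fact 2 it has a limit $\kappa_P(x)$.

Fubini's theorem gives

$$\int P(x'-x)\,e^{-\|x'-x\|^2/(2\sigma^2)}\mu(dx')=\int_0^\infty m_P(x,\sigma u)\,u\,e^{-u^2/2}\,du.$$

By (9) and dominated convergence, the posterior at $x$ satisfies

$$\mathbb E\,P\Big(\frac{X-x}{\sigma}\Big)\longrightarrow\kappa_P(x)\,\frac{\int_0^\infty u^{a+i+1}e^{-u^2/2}\,du}{\int_0^\infty u^{a+1}e^{-u^2/2}\,du}. \tag{13}$$

Thus $b(x)$ and $A(x)$ exist, and (1) gives the trace identity.

The support, the functions $\kappa_P$ and the function $s(x)=\lim_{r\downarrow0}\log m(x,r)/\log r$ are definable. The range of $s$ is a definable subset of $\mathbb R$ contained in $\mathbb Q$, so it is finite. By (13), $A$ is then definable.

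Fact 3 partitions the support into finitely many $C^1$ manifolds $S$ on which $A$ is continuous. Theorem 4.2(b) gives $T_xS\subset\ker(A(x)-I)$ almost everywhere on $S$. Continuity extends this to every point of $S$. ∎

## F Two Cantor constructions

### F.1 Proof of Proposition 4.4

Choose a smooth nonincreasing function $\chi$ with $\chi=1$ on $[0,1]$, $\chi=0$ on $[2,\infty)$ and $|\chi'|\le2$. For $\omega\in\{\pm1\}^{\mathbb N}$ and $0<h\le1/4$, put

$$c_\omega=\sum_{n\ge1}\omega_n4^{-n},\qquad\gamma_\omega(h)=\sum_{n\ge1}\omega_n4^{-n}\chi(4^nh),\qquad V(h)=\int_h^{1/4}e^{1/t}\,dt.$$

Let $\mu$ be the law of $(\gamma_\omega(h),h)$, where $\omega$ is uniform and $h$ is independent of $\omega$ with density proportional to $e^{-V}$. The support contains the Cantor set of points $(c_\omega,0)$, which has dimension $1/2$. Fix one such point as the query.

**Geometry of the branches.** Define $n=n(h)$ by $1/2\le4^nh<2$. In the series for $\gamma_\omega(h)$, the cutoff equals one before index $n$ and zero after it. Thus $|c_\omega-\gamma_\omega|\le3h$, $|\gamma_\omega'|\le2$ and $|\gamma_\omega''|\le C/h$.

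Put $\psi(h)=\frac12\big(h^2+(c_\omega-\gamma_\omega(h))^2\big)$. Where $\gamma'_\omega\ne0$, we have $4^{-n}\le h$ and $(c_\omega-\gamma_\omega)\gamma_\omega'\le\frac23\,4^{-n}$. Hence

$$h/3\le\psi'(h)\le7h,\qquad|\psi''|\le C.$$

For another sequence $\eta$, put $\Delta=|\gamma_\eta(h)-\gamma_\omega(h)|$. We claim that

$$g:=(c_\omega-\gamma_\eta(h))^2-(c_\omega-\gamma_\omega(h))^2\ge h\Delta/3. \tag{14}$$

Both sides vanish if $\eta$ and $\omega$ agree through index $n$. Otherwise let $i\le n$ be the first index at which they differ, and suppose by symmetry that $\omega_i=1$. Then $\gamma_\omega\ge\gamma_\eta$ and $2c_\omega-\gamma_\omega-\gamma_\eta\ge\frac23\,4^{-i}\ge h/3$. Factoring the difference of squares proves (14).

**Concentration of the posterior.** The posterior density of $(\eta,h)$ is proportional to $e^{-U(h)}e^{-g/(2\sigma^2)}$, where $U=V+\psi/\sigma^2$. For small $\sigma$, the derivative $U'$ is negative near $0$ and positive at $1/4$.

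At any zero $h_\sigma$ of $U'$, we have $e^{1/h_\sigma}\asymp h_\sigma/\sigma^2$, and so $h_\sigma\asymp1/\log(1/\sigma)$. On $J=[h_\sigma-h_\sigma^2,h_\sigma+h_\sigma^2]$, it follows that $U''\asymp1/(h_\sigma\sigma^2)$. Every zero of $U'$ is thus an upward crossing, so there is exactly one. Outside $J$, we get $U\ge U(h_\sigma)+ch_\sigma^3/\sigma^2$.

The probability measure $Q\propto e^{-U}dh$ therefore satisfies

$$Q(J^c)=O(\sigma^4),\qquad\mathbb E_Q(h-h_\sigma)^2=O(h_\sigma\sigma^2).$$

If $\eta$ agrees with $\omega$ through index $n(h_\sigma/2)$, then $g=0$ on $J$. So the mean of $e^{-g/(2\sigma^2)}$, under $Q$ and uniform $\eta$, is at least $c\sqrt{h_\sigma}$. By (14), this factor is always at most one, and $\Delta^2e^{-g/(2\sigma^2)}\le C\sigma^4/h_\sigma^2$ on $J$. Combining these bounds, the posterior satisfies

$$\mathbb E\,\|X-(\gamma_\omega(h_\sigma),h_\sigma)\|^2\le Ch_\sigma^{-1/2}\big(h_\sigma\sigma^2+\sigma^4h_\sigma^{-2}\big)=o(\sigma^2).$$

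Hence $H_\sigma(c_\omega,0)\to0$. ∎

### F.2 Nested quadratic zeros

Choose $0<\theta_n\le1/100$. Put $\ell_0=1$, $\ell_{n+1}=\theta_n\ell_n$ and $r_n=\sqrt{\ell_n\ell_{n+1}}$. Start with the density $y^2$ on $[-1,1]$ and the single center $0$.

At step $n\ge1$, do the following for each current center $z$. On the interval $|y-z|\le r_{n-1}$, replace the density $(y-z)^2$ by $\ell_n^2\rho_*((y-z)/\ell_n)$, with $\rho_*$ from (4). Then replace $z$ by the two centers $z\pm\ell_n$.

After this step, the density equals $(y-z')^2$ within distance $\ell_n$ of each new center $z'$, so the construction can continue. Step $n$ changes the density by at most $3\ell_n^2$. The densities therefore converge to some $\rho\ge0$, which differs from the $n$th density by at most $4\ell_{n+1}^2$.

Let $z'$ be a center created at step $n$, and let $r_n/2\le r\le2r_{n-1}$. On $B(z',r)$, the $n$th density agrees with the rescaled $\rho_*$ if $r<r_{n-1}/2$. Otherwise it differs from it by at most $3\ell_n^2$. Hence

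$$\int_{B(z',r)}\rho=\tfrac23r^3\big(1+O(\theta_{n-1}+\theta_n)\big).$$

Each point $x=\sum_{n\ge1}\pm\ell_n$ of the limiting Cantor set lies within $2\ell_{n+1}=2\sqrt{\theta_n}\,r_n$ of such a center. Comparing balls gives

$$\int_{B(x,r)}\rho=\tfrac23r^3\big(1+O(\theta_{n-1}+\sqrt{\theta_n})\big)\qquad\text{for }r_n\le r\le r_{n-1}.$$

If $\theta_n\to0$, the whole Cantor set lies in $E_3$, which is therefore uncountable.

If instead $\theta_n=\theta$ is a small constant, the Cantor set has dimension $\log2/\log(1/\theta)$. After normalizing $\rho$, Lemma C.1 gives $\limsup|N_\sigma-3|\le C\sqrt\theta$ on it.

Finally, take the product with the uniform law on a cube in $\mathbb R^{d-1}$. The exponent $N_\sigma$ is additive over products, and that of the uniform factor tends to $d-1$ at interior points. Thus $\limsup|N_\sigma-(d+2)|\le C\sqrt\theta$ on a set of Hausdorff dimension $d-1+\log2/\log(1/\theta)$. Choosing $\theta=(\varepsilon/C)^2$ proves the lower bound in Theorem 5.3. ∎
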